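# Anchored Contraction: A Unified Convergence Proof for Centralized and Federated Learning via One Quadratic Model per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theoretical result of the OmniISR framework of Kou et al. is a non-asymptotic $\mathcal O(1/\sqrt T)$ bound for centralized learning (CL), federated learning (FL) and, up to a bias floor, their hybrid. It is presented as three theorems and a drift lemma. We derive all three theorems from one scalar recursion. Specifically, we (i) keep the quadratic upper model of the loss fixed for a whole round, and (ii) observe that each step contracts the gradient of this model, up to noise and a mismatch term. The proof needs no drift recursion, no heterogeneity estimate and no absorption of gradient terms. It gives the centralized and federated inequalities for every step size, and it makes the unspecified constants explicit. Two examples show how the constants in the original statements must be read.

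## 1 Introduction

Edge learning systems train on pooled data where regulations allow it, and on devices where they do not. OmniISR [1] covers both cases, and mixtures of them, with one objective that adds intermediate supervision and regularization (ISR) to the output loss. Its main guarantee [1, Theorems 1, 3 and 4] bounds the average squared gradient at the server models. A single short proof of this guarantee faces three obstacles.

**First, a federated round is not an unbiased gradient step.** Later local gradients depend on earlier noise. The drift and the noise of a round are therefore correlated, and separating them usually costs constant factors.

**Second, stationarity is measured only at the server models.** A descent inequality applied at each local step avoids the correlation, but it controls an average over all intermediate points. Discarding those points loses a factor equal to the number of local steps.

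**Third, the usual drift estimate contains the gradient being bounded.** That term must be moved back to the left-hand side under a further step-size restriction.

We avoid these obstacles with an argument in three parts.

1. **Fix the model.** Apply smoothness once per round, at the server model, and complete the square.
2. **Contract its gradient.** Write each local step as a convex combination plus centered noise.
3. **Telescope.** Add the resulting inequalities over the rounds.

Our contributions are the following.

- One lemma yields the centralized, federated and hybrid bounds. The entire proof is Appendix A, and it uses no result of [1].
- The federated bound holds with drift constant $c=4$ and without the drift-control condition of [1]. For small steps its drift term can be taken to be zero.
- The hybrid bound holds on a step-size range four times as large as that of [1], with an explicit constant.

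Section 2 discusses earlier work. Section 3 states the results, Section 4 examines the constants, and Section 5 concludes. The gradient-alignment and saddle-escape claims of [1] are separate from its convergence bound and are not treated here.

## 2 Related Works

### 2.1 Centralized Learning Optimization

Ghadimi and Lan [2] proved the $\mathcal O(1/\sqrt T)$ rate for nonconvex stochastic gradient descent (SGD). Ajalloeian and Stich [3] gave a short analysis for biased gradients. With one step per round, our lemma is essentially their computation rearranged, and we claim no novelty for that case. Completing the square in the smoothness inequality is classical [4].

The closest idea is due to Davis and Drusvyatskiy [5, Lemma 2.7], who show that an SGD step contracts the distance to a proximal point, up to noise. We replace that point by the explicit minimizer of the quadratic model and keep it fixed through all local steps.

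### 2.2 Federated Learning Optimization

Analyses of FedAvg [6] commonly take one of two routes. Stich [7] and Yu, Yang and Zhu [8] follow the average of the client models and bound displacements using bounded second moments. We borrow both devices. The proof in [8] is the simplest nonconvex one we know, but its conclusion averages over all intermediate points.

Karimireddy et al. [9], Reddi et al. [10] and Yang, Fang and Liu [11] bound gradients at the server models. They treat a round as one perturbed step, solve a drift recursion and absorb the resulting gradient terms. Our argument reaches the server models without these steps.

### 2.3 Unified Centralized and Federated Learning

Augenstein et al. [12] and Mai, La and Zhang [13] analyze methods that combine server and client gradients. Kou et al. [1] model the two sources as biased oracles, and we use their model.

## 3 Methodology

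Table 1 lists the notation. We describe the mechanism and the three modes, and then state the guarantees. Proofs follow in the appendices.

**Table 1. Key notation.**

| Symbol | Meaning |
|---|---|
| $f$, $f^*$ | Total objective ($\mathcal L_T$ in [1]) and its finite infimum |
| $\theta_t$ | All trained parameters after $t$ rounds; $\theta_0$ is deterministic |
| $\Delta$ | $f(\theta_0)-f^*$ |
| $T$, $E$ | Number of rounds, and steps per round |
| $L,G,\sigma$ | Constants of the total objective ($L_{\max},G_T,\sigma_T$ in [1]) |
| $\gamma$, $a$ | Step size $\gamma=\eta/\sqrt T$, and $a=L\gamma$ |
| $A_t$, $A$ | $A_t=\mathbb E\lVert\nabla f(\theta_t)\rVert^2$ and $A=\frac1T\sum_{t=1}^TA_t$ |

### 3.1 The Proposed Contraction Mechanism

Suppose $\nabla f$ is $L$-Lipschitz. Integrating it along a segment gives $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. Equivalently,

$$
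2L\big(f(y)-f(x)\big)\le\|\nabla f(x)+L(y-x)\|^2-\|\nabla f(x)\|^2. \tag{1}
$$

Let round $t$ have the form

$$
x_0=\theta_t,\qquad x_{e+1}=x_e-\gamma g_e\quad(0\le e<E),\qquad \theta_{t+1}=x_E, \tag{2}
$$

where we suppress the index $t$ inside the round. Define

$$
v_e=\nabla f(\theta_t)+L(x_e-\theta_t).
$$

This is the gradient at $x_e$ of the quadratic model anchored at $\theta_t$. By (1), the round lowers $f$ by at least $(\|v_0\|^2-\|v_E\|^2)/(2L)$. Since $v_{e+1}=v_e-ag_e$, a direction $g_e$ close to $v_e$ multiplies $v_e$ by about $1-a$.

**Lemma 1 (Anchored Contraction).** *Let $\nabla f$ be $L$-Lipschitz, let $0<a\le1$, and run (2) with square-integrable $g_e$. Put $m_e=\mathbb E[g_e\mid\mathcal F_e]$, where $\mathcal F_e$ is any $\sigma$-field for which $\theta_t$ and $x_e$ are measurable. Suppose that in each round $t$, for all $e<E$,*

$$
\mathbb E\|g_e-m_e\|^2\le s^2,\qquad \mathbb E\|v_e-m_e\|^2\le\beta_t^2 .
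$$

*Then, with $\rho=1-(1-a)^E$,*

$$
A\le\frac1T\sum_{t=0}^{T}A_t\le\frac{2L\Delta}{\rho T}+as^2+\frac1T\sum_{t=0}^{T-1}\beta_t^2 . \tag{3}
$$

*Since $a\le\rho\le1$, the first term on the right is at most $2\Delta/(\eta\sqrt T)$.*

### 3.2 Three Working Modes

We analyze the same updates as the theorems of [1].

**CL mode.** The update is $\theta_{t+1}=\theta_t-\gamma g$, where $g$ is a stochastic gradient of $f$ at $\theta_t$.

**FL mode.** Here $f=\sum_nw_nf_n$, with $w_n\ge0$ and $\sum_nw_n=1$. Client $n$ starts from $x_0^n=\theta_t$ and takes $E$ steps $x_{e+1}^n=x_e^n-\gamma g_e^n$, where $g_e^n$ is a stochastic gradient of $f_n$ at $x_e^n$. The server sets $\theta_{t+1}=\sum_nw_nx_E^n$. Heterogeneity is measured by

$$
H_t=\sum_nw_n\mathbb E\|\nabla f_n(\theta_t)-\nabla f(\theta_t)\|^2,\qquad \bar H=\frac1T\sum_{t=0}^{T-1}H_t .
$$

**Hybrid mode.** The update is $\theta_{t+1}=\theta_t-\gamma\big(\alpha_tg_{\rm CL}^t+(1-\alpha_t)g_{\rm FL}^t\big)$. The weight $\alpha_t\in[\alpha_{\min},1]$ is chosen before round $t$, and $\alpha_{\min}>0$ is a constant.

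### 3.3 Theoretical Guarantees

#### 3.3.1 Common Assumptions

Assumptions 1–3 of [1] assert the following properties of the total objective. In FL mode they are imposed on each $f_n$.

**Assumption 1 (Smoothness).** The gradient is $L$-Lipschitz.

**Assumption 2 (Second Moment).** At every point, given the past, the stochastic gradient has second moment at most $G^2$.

**Assumption 3 (Mean and Variance).** At every point, given the past, the stochastic gradient is unbiased and has variance at most $\sigma^2$.

The ISR terms enter only through $L$, $G$ and $\sigma$. The formulas that [1] offers for computing these from the individual losses are not valid in general. Section 4.1 gives valid ones.

#### 3.3.2 Convergence of the Centralized Mode

**Theorem 2 (Theorem 1 of [1]).** *Under Assumptions 1–3, for all $\eta>0$ and $T\ge1$,*

$$
A\le\underbrace{\frac{2\Delta}{\eta\sqrt T}}_{\text{initial gap}}+\underbrace{\frac{L\eta}{\sqrt T}(G^2+\sigma^2)}_{\text{variance}}. \tag{4}
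$$

The term $G^2$ is needed only when $a>1$.

#### 3.3.3 Convergence of the Federated Mode

**Theorem 3 (Theorem 3 of [1], with $c=4$).** *Under Assumptions 1–3 for each client, for all $\eta>0$ and $T,E\ge1$,*

$$
A\le\underbrace{\frac{2\Delta}{\eta\sqrt T}}_{\text{initial gap}}+\underbrace{\frac{L\eta}{\sqrt T}(G^2+\sigma^2)}_{\text{variance}}+\underbrace{\frac{L\eta}{\sqrt T}\,\Gamma}_{\text{drift}},\qquad 0\le\Gamma\le4E^2(A+\bar H). \tag{5}
$$

*One may take $\Gamma=0$ if $4aE^2\le1$. Moreover, whenever $a\le1$,*

$$
A\le\frac{2L\Delta}{\rho T}+a\sigma^2+4a^2(E-1)^2G^2. \tag{6}
$$

The drift-control condition of [1] is $aTCE^2<1$, for a constant $C>0$. It implies $4aE^2\le1$ as soon as $T\ge4/C$, so the drift term is then unnecessary.

That condition also fails for fixed $\eta$ and large $T$. In contrast, (6) applies to all $T\ge L^2\eta^2$ and gives the $\mathcal O(1/\sqrt T)$ rate directly.

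**Remark 1 (Role of Assumption 2).** If Assumption 2 is read as bounding only the exact gradients, (4) is unchanged and (5) holds with $24$ in place of $4$. If it is dropped altogether, Lemma 1 still gives a bound in terms of $\bar H$. Appendix B proves both statements. Neither is needed for the theorems.

#### 3.3.4 Convergence of the Hybrid Mode

Let $\mathbb E_t$ denote expectation given $(\theta_t,\alpha_t)$. For a deterministic schedule this is conditioning on $\theta_t$, as in [1].

**Assumption 4 (Biased Sources).** We have $\mathbb E_tg_{\rm CL}^t=\nabla f(\theta_t)+b_c^t$ and $\mathbb E_tg_{\rm FL}^t=\nabla f(\theta_t)+b_f^t$, with bounded biases. Under $\mathbb E_t$, the two centered noises have second moments at most $\sigma_c^2$ and $\sigma_f^2$, and their inner product has mean zero.

Following [1], put

$$
B_{\rm eff}=\max_t\|\alpha_tb_c^t+(1-\alpha_t)b_f^t\|,\qquad \sigma_{\rm eff}^2=\alpha_{\min}^2\sigma_c^2+(1-\alpha_{\min})^2\sigma_f^2 .
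$$

If $B_{\rm eff}$ is random, read $B_{\rm eff}^2$ as its expectation.

**Theorem 4 (Theorem 4 of [1], with explicit $C$).** *Under Assumptions 1 and 4, if $L\eta\le\sqrt T$, then*

$$
A\le\frac{2\Delta}{\eta\sqrt T}+\frac{L\eta}{\sqrt T}\max\{\sigma_c^2,\sigma_{\rm eff}^2\}+B_{\rm eff}^2. \tag{7}
$$

*In particular, with $C=\max\{2,L/\alpha_{\min}^2\}$,*

$$
A\le\underbrace{\frac{C\Delta}{\alpha_{\min}\eta\sqrt T}}_{\text{initial gap}}+\underbrace{\frac{C\eta\,\sigma_{\rm eff}^2}{\sqrt T}}_{\text{variance}}+\underbrace{CB_{\rm eff}^2}_{\text{bias floor}}. \tag{8}
$$

*For fixed mixing $\alpha_t\equiv\alpha_{\min}$, the constant $C=\max\{2,L\}$ suffices.*

The step-size condition for this mode in [1, Table 2] is the stricter $L\eta\le\sqrt T/4$. The constant $C$ is left unspecified in [1]. Section 4.2 shows that its dependence on $L/\alpha_{\min}^2$ is unavoidable.

### 3.4 Comparison among Proofs

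Table 2 compares the routes to a federated bound, which is where the simplification lies. The proofs of [1] are in a supplement that we did not consult. Its main text describes a drift lemma followed by absorption.

**Table 2. Ingredients of the federated proofs.**

| | Descent per step [8] | Descent per round [9]–[11] | Appendix A |
|---|---|---|---|
| Gradients controlled at | All averaged iterates | Server models | Server models |
| Client displacement | Consensus lemma | Drift recursion | Triangle inequality |
| Noise handled | One step at a time | As a martingale sum | One step at a time |
| Descent cross term | Expanded and cancelled | Expanded and bounded | Stays inside the square |
| Drift absorbed on the left | No | Yes | No |

The same lemma covers the other two modes, so they need no descent argument of their own.

## 4 Examples

Let $\phi(x)=x^2/2$ for $|x|\le1$, and $\phi(x)=|x|-\frac12$ otherwise. Its derivative is $1$-Lipschitz and bounded by $1$.

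### 4.1 How should the component constants be combined?

The OmniISR objective is a sum $\sum_j\omega_j\mathcal L_j$ of $k=2M+1$ losses with positive weights, where $M$ is the number of intermediate points. Suppose the losses satisfy Assumptions 1–3 with constants $L_j,G_j,\sigma_j$. By the triangle inequality, the total satisfies them with

$$
L=\sum_j\omega_jL_j,\qquad G=\sum_j\omega_jG_j,\qquad \sigma=\sum_j\omega_j\sigma_j. \tag{9}
$$

In [1], $L$ is instead the maximum of its summands, and $G^2$ and $\sigma^2$ are sums of squares. Whenever those smaller values are valid bounds for the total, as the assumptions of [1] assert, our theorems hold with them. Otherwise (9) applies, at the cost of a factor of at most $k$ in each of $L$, $G^2$ and $\sigma^2$.

The smaller values cannot be used on the strength of the component bounds alone. Take all $\omega_j=1$ and $\mathcal L_j=\phi$, with exact gradients and $L_j=G_j=\sigma_j=1$. Let $\theta_0=1$ and $\gamma=2/k$. Then $\theta_t=(-1)^t$ and $A=k^2$.

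With the formulas of [1], the right side of (4) is $k^2/(2T)+4$, which is less than $A$ for every $k\ge3$. With one client and $E=1$, a drift term with constant $c$ adds at most $2ck$. For fixed $T$ and large $k$, the federated bound therefore fails as well, although the drift-control condition holds.

### 4.2 What must the hybrid bound depend on?

Take $f=L\phi$, $\theta_0=0$, $T=2$, $a=1/4$, $\alpha_0=1$ and $\alpha_1=\alpha_{\min}$. Let $g_{\rm FL}^t=f'(\theta_t)$ and $g_{\rm CL}^t=f'(\theta_t)\pm L$, with independent fair signs. Then $\Delta=B_{\rm eff}=0$ and $\sigma_{\rm eff}=\alpha_{\min}L$.

Since $|\theta_1|=1/4$, we have $A\ge L^2/32$. The right side of (8) equals $C\alpha_{\min}^2L/4$. Hence $C\ge L/(8\alpha_{\min}^2)$ is necessary.

A step-size restriction is also necessary if $C$ is to be independent of $\eta$ and $T$. With $f=\phi$, exact gradients, $\theta_0=1$ and $\gamma=2$, we have $A=1$, while the right side of (8) is $C/(4\alpha_{\min}T)$.

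## 5 Conclusion

The three convergence bounds of OmniISR follow from one contraction for the gradient of a fixed quadratic model. Each mode supplies only a noise bound $s$ and a mismatch bound $\beta_t$. Like the original theorems, these results concern plain SGD steps and, in FL mode, full participation. They do not cover the Adam updates used in the experiments of [1].

## Appendix A: Proof of the Convergence Bounds

In each mode the directions and iterates are square-integrable, by induction on the steps. Since $\nabla f$ grows at most linearly, all expectations below are finite.

### A.1 Proof of Lemma 1

Fix a round $t$ and put $K_t=\beta_t^2+as^2$. We have

$$
v_{e+1}=v_e-ag_e=\big[(1-a)v_e+a(v_e-m_e)\big]-a(g_e-m_e).
$$

The bracket is $\mathcal F_e$-measurable and the last term has conditional mean zero, so their second moments add. The bracket is also a convex combination. Therefore

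$$
\mathbb E\|v_{e+1}\|^2\le(1-a)\,\mathbb E\|v_e\|^2+aK_t. \tag{10}
$$

Starting from $\mathbb E\|v_0\|^2=A_t$, this gives $\mathbb E\|v_E\|^2\le(1-\rho)A_t+\rho K_t$. By (1) with $x=\theta_t$ and $y=\theta_{t+1}$,

$$
2L\,\mathbb E\big[f(\theta_{t+1})-f(\theta_t)\big]\le\rho(K_t-A_t)\qquad(0\le t<T).
$$

By (1) with $x=\theta_T$ and $y=x-\nabla f(x)/L$,

$$
2L\,\mathbb E\big[f^*-f(\theta_T)\big]\le-A_T\le-\rho A_T .
$$

The left sides of these $T+1$ inequalities sum to $-2L\Delta$. Adding the inequalities and dividing by $\rho T$ gives (3). ∎

### A.2 Proof of Theorem 2

If $a\le1$, apply Lemma 1 with $E=1$. Here $m_0=\nabla f(\theta_t)=v_0$, so we may take $\beta_t=0$ and $s=\sigma$.

If $a>1$, Jensen's inequality gives $\|\nabla f\|\le G$ everywhere, so $A\le G^2\le aG^2$. ∎

### A.3 Proof of Theorem 3

Let $a\le1$. The averages $x_e=\sum_nw_nx_e^n$ and $g_e=\sum_nw_ng_e^n$ satisfy (2). Let $\mathcal F_e$ be the history before step $e$. Then $m_e=\sum_nw_n\nabla f_n(x_e^n)$, and convexity of the squared norm allows $s=\sigma$. Moreover,

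$$
v_e-m_e=\sum_nw_n\big[\nabla f_n(\theta_t)-\nabla f_n(x_e^n)+L(x_e^n-\theta_t)\big]. \tag{11}
$$

The $n$-th bracket has norm at most $2L\|x_e^n-\theta_t\|=2a\|\sum_{j<e}g_j^n\|$. The triangle inequality in mean square therefore allows $\beta_t=2a(E-1)G$. Lemma 1 gives (6).

If $4aE^2\le1$, then $a\le1$ and the last term of (6) is at most $aG^2$. This is (5) with $\Gamma=0$.

If $4aE^2>1$, then (5) holds trivially with $\Gamma=4E^2A$, because $a\Gamma\ge A$. ∎

### A.4 Proof of Theorem 4

Apply Lemma 1 with one step per round, $g_0=\alpha_tg_{\rm CL}^t+(1-\alpha_t)g_{\rm FL}^t$ and $m_0=\mathbb E_tg_0$. Then $m_0-v_0=\alpha_tb_c^t+(1-\alpha_t)b_f^t$, so we may take $\beta_t^2=B_{\rm eff}^2$. Also,

$$
\mathbb E_t\|g_0-m_0\|^2\le\alpha_t^2\sigma_c^2+(1-\alpha_t)^2\sigma_f^2\le\max\{\sigma_{\rm eff}^2,\sigma_c^2\},
$$

since a convex function on $[\alpha_{\min},1]$ is largest at an endpoint. This proves (7).

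The maximum is at most $\sigma_{\rm eff}^2/\alpha_{\min}^2$, which gives (8). For fixed mixing, the middle expression equals $\sigma_{\rm eff}^2$, which gives the smaller constant. ∎

## Appendix B: Proof of Remark 1

### B.1 Only the exact gradients are bounded

Section A.2 uses Assumption 2 only through $\|\nabla f\|\le G$, so (4) is unchanged.

In FL mode, the stochastic gradients now have second moment at most $V^2=G^2+\sigma^2$. Thus (11) allows $\beta_t=2aEV$. If $24aE^2>1$, take $\Gamma=24E^2A$. Otherwise $a\le1/24$, and Cauchy–Schwarz gives, for all vectors $u,v$,

$$
\|(1-a)v+au\|^2\le\big(1-\tfrac a2\big)\big[(1-a)\|v\|^2+2a\|u\|^2\big]\le\big(1-\tfrac{4a}3\big)\|v\|^2+2a\|u\|^2 .
$$

Hence (10) holds with $4a/3$ in place of $a$, and with

$$
K_t=\tfrac32\beta_t^2+\tfrac34a\sigma^2\le\tfrac14aV^2+\tfrac34a\sigma^2\le aV^2 .
$$

The rest of Section A.1, with $\rho=1-(1-4a/3)^E\ge a$, gives (5) with $\Gamma=0$. ∎

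### B.2 No gradient bound

Assume only Assumptions 1 and 3 for each client, and let $aE\le1/6$. Equip families $(u^n)_n$ with the norm $(\sum_nw_n\mathbb E\|u^n\|^2)^{1/2}$. In round $t$, let $V_t$ be the largest norm of $(g_e^n)_n$ over $e<E$. With $\xi_e^n=g_e^n-\nabla f_n(x_e^n)$, write

$$
g_e^n=\big[\nabla f_n(\theta_t)+\xi_e^n\big]+\big[\nabla f_n(x_e^n)-\nabla f_n(\theta_t)\big].
$$

The first family has squared norm at most $A_t+H_t+\sigma^2$, because $\xi_e^n$ is conditionally centered. The second has norm at most $aEV_t\le V_t/2$. Thus $V_t^2\le4(A_t+H_t+\sigma^2)$.

By (11), we may take $\beta_t^2=16a^2E^2(A_t+H_t+\sigma^2)$. Since $16a^2E^2\le1/2$, moving the terms $A_t$ to the left in (3) gives

$$
A\le\frac{4L\Delta}{\rho T}+2a\sigma^2+32a^2E^2(\bar H+\sigma^2).\qquad ∎
$$
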